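# On the infinite-horizon maximum principle for age-structured systems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skritek and Veliov proved a Pontryagin maximum principle, with an explicit adjoint function, for weakly overtaking optimal controls of age-structured systems that are affine in the states. They assume local regularity of the data, convexity of the set of boundary control values, a time-dependent bound on the state gradient of the objective integrand, and a growth condition on a Volterra resolvent. We give a short, self-contained proof of their theorem under these assumptions. Their formula for the adjoint function is applied to an averaged and truncated gradient of the integrand. This represents the increment of the objective exactly on every finite horizon, and one passage to the limit finishes the proof. An example shows that the condition for the boundary control cannot in general be replaced by global maximization.

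**Keywords:** age-structured systems, infinite horizon, maximum principle, weakly overtaking optimality, exact increment formula

**MSC Classification:** 49K20, 93C20, 45D05

## 1 Introduction

Transport equations in time and age describe both biological populations and stocks of capital of different vintages. Their optimal control on a finite horizon is well understood [6, 8]. On an infinite horizon the adjoint system has no evident terminal condition, and one has to decide which of its solutions enters the maximum principle. Even recent work on age-structured harvesting assumes the behaviour at infinity that it needs [14].

For ordinary differential equations, Aseev and Kryazhimskii [2] and Aseev and Veliov [3] selected the adjoint function by an explicit formula, under suitable growth conditions (see also [4]). Skritek and Veliov [13] extended this approach to affine age-structured systems with nonlocal boundary conditions; see also the thesis [12]. Their proof is the only one known to us. It computes how a disturbance of the state propagates, and estimates three remainders that involve two horizons. It then expands the effect of needle variations at Lebesgue points in four lemmas, using stability estimates from [8].

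The present paper proves the same theorem, under its assumptions (A1)–(A3) recalled below, without these steps. The formula of [13] solves the adjoint system for any source term obeying the same bound as the gradient of the integrand, and the solution depends continuously on the source. We take as source the gradient averaged between the optimal and the perturbed state, cut off at the horizon. One integration by parts then gives the increment of the objective with no remainder. The rest of the argument needs only Gronwall's inequality and dominated convergence.

Increment formulas are a classical route to the maximum principle, going back to Rozonoer [11]. Making them exact by means of an intermediate adjoint function is also a known device, used for elliptic and parabolic equations by Bonnans and Casas [5] and by Raymond and Zidani [10]. Exact formulas of another kind are studied in [9]. The adjoint formula and the assumptions are those of [13]. Our contribution is to combine these ingredients so that the limit in the variation and the limit in the horizon become one.

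Section 2 states the problem and Section 3 collects the tools. The theorem is formulated in Section 4 and proved in Section 5. Section 6 contains the example. Two auxiliary statements are proved in the Appendix.

## 2 Formulation of the problem

Let $\omega>0$, $D:=[0,\infty)\times[0,\omega]$ and $D_T:=[0,T]\times[0,\omega]$. Write $\mathcal D$ for the derivative along the characteristic lines $t-a=\text{const}$. The problem is

$$\max_{u,v}\int_0^\infty\!\!\int_0^\omega g(t,a,y(t,a),z(t),u(t,a),v(t))\,\mathrm da\,\mathrm dt \tag{1}$$

subject to

$$\mathcal Dy(t,a)=F^\sharp(t,a,y(t,a),u(t,a),v(t)), \tag{2}$$

$$y(t,0)=\Phi^\sharp(t,z(t),v(t)),\qquad y(0,a)=y_0(a), \tag{3}$$

$$z(t)=\int_0^\omega H^\sharp(t,a,y(t,a),u(t,a),v(t))\,\mathrm da, \tag{4}$$

$$u(t,a)\in U,\qquad v(t)\in V. \tag{5}$$

Here $y\in\mathbf R^n$, $z\in\mathbf R^m$, $y_0\in L_\infty(0,\omega)$, and $U$, $V$ are subsets of Euclidean spaces. The right-hand sides are affine in the states:

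$$F^\sharp=F(t,a,u,v)\,y+f(t,a,u,v),\qquad \Phi^\sharp=\Phi(t,v)\,z+\varphi(t,v),$$

$$H^\sharp=H(t,a,u,v)\,y+h(t,a,u,v).$$

A pair $(u,v)$ is *admissible* if it is measurable, locally bounded and satisfies (5). Let $\mathcal A(D)$ be the space of functions in $L_\infty^{\rm loc}(D)$ that are absolutely continuous on almost every characteristic. Solutions $(y,z)$ are sought in $\mathcal A(D)\times L_\infty^{\rm loc}(0,\infty)$, and the equations are understood almost everywhere.

**Assumption (A1).** $V$ is convex. Each of $F,f,\Phi,\varphi,H,h,g$, each of their derivatives in $v$, and each of $g_y,g_z$ is measurable in $(t,a)$, locally bounded, and locally Lipschitz in $(y,z,u,v)$.¹

Integration along characteristics reduces (2)–(4) to a linear Volterra equation for $z$ with locally bounded data. Hence every admissible pair generates exactly one solution (cf. [6, Lemma 5.3]). Let $J_T(u,v)$ be the integral in (1) taken over $D_T$.

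**Definition 1** ([7]). An admissible pair $(\hat u,\hat v)$ is *weakly overtaking optimal* (WOO) if, for every admissible $(u,v)$ and every $\varepsilon>0$, there are arbitrarily large $T$ with $J_T(u,v)-J_T(\hat u,\hat v)\le\varepsilon$.

We fix a WOO pair $(\hat u,\hat v)$ with states $(\hat y,\hat z)$. An omitted argument always takes its value with a hat. Thus $F(t,a)=F(t,a,\hat u(t,a),\hat v(t))$ and $g_y(t,a,y,z)=g_y(t,a,y,z,\hat u(t,a),\hat v(t))$.

**Assumption (A2).** For some measurable $\rho:[0,\infty)\to[0,\infty)$, the inequality $|g_y(t,a,y,z)|+|g_z(t,a,y,z)|\le\rho(t)$ holds for all $(t,a,y,z)$.

¹ "Locally" means uniformly while the arguments stay in a bounded set. In [13] the Lipschitz condition is worded for compact subsets of $U$ and $V$, but the proof there applies it, as we do, to the values of locally bounded controls. For closed $U$ and $V$ the two wordings coincide.

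## 3 Preliminaries

Gradients and adjoint functions are row vectors. *Locally uniform* convergence means convergence in $L_\infty(D_T)$, or in $L_\infty(0,T)$, for every $T$. For functions in $\mathcal A(D)$ it carries over to the traces at $a=0$, by continuity along almost every characteristic.

**3.1. The fundamental matrix.** Let $X$ solve

$$\mathcal DX=F(t,a)X,\qquad X(t,0)=X(0,a)=I. \tag{6}$$

This is a linear ordinary differential equation on each characteristic. The matrices $X$ and $X^{-1}$ are measurable and locally bounded, and $\mathcal DX^{-1}=-X^{-1}F$.

**3.2. The Volterra kernel and its resolvent.** For $\theta\ge t\ge0$ put

$$K(\theta,t):=H(\theta,\theta-t)\,X(\theta,\theta-t)\,\Phi(t)\quad\text{if }\theta\le t+\omega, \tag{7}$$

and $K(\theta,t):=0$ otherwise. Let $K_1=K$ and $K_{j+1}(\theta,t)=\int_t^\theta K_j(\theta,s)K(s,t)\,\mathrm ds$. On bounded sets $|K_j(\theta,t)|\le c^j(\theta-t)^{j-1}/(j-1)!$. So the resolvent $R:=\sum_{j\ge1}K_j$ is locally bounded and satisfies

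$$R(\theta,t)=K(\theta,t)+\int_t^\theta R(\theta,s)K(s,t)\,\mathrm ds. \tag{8}$$

**3.3. Stability of the state.** The following statement is proved in the Appendix.

**Proposition 1.** *Assume (A1). Let $(u_k,v_k)$, $k\ge1$, be admissible pairs such that*

$$|u_k-\hat u|\le C\,\mathbf 1_{E_k},\qquad |v_k-\hat v|\le C/k, \tag{9}$$

*where $C$ is a constant and $E_k\subset D$ is a measurable set of diameter at most $1/k$, possibly empty. Then the corresponding states $(y_k,z_k)$ converge to $(\hat y,\hat z)$ locally uniformly.*

## 4 Main result: the maximum principle

**Assumption (A3).** There is a measurable $\lambda\ge0$ such that, for $\theta\ge t\ge0$,

$$|R(\theta,t)|\int_0^\omega\big[\rho(\theta+s)\,|X(\theta+s,s)|\,|\Phi(\theta)|+\rho(\theta)\big]\,\mathrm ds\le\lambda(\theta,t),$$

and the function $t\mapsto\int_t^\infty\lambda(\theta,t)\,\mathrm d\theta$ is finite and locally bounded.

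By a *source* we mean a pair of measurable, locally bounded functions $p:D\to\mathbf R^n$ and $q:D\to\mathbf R^m$ with $|p(t,a)|+|q(t,a)|\le\rho(t)$. Its *adjoint pair* $(\xi,\zeta)$ is defined by

$$\psi(t):=\int_0^\omega\big[(pX)(t+s,s)\,\Phi(t)+q(t,s)\big]\,\mathrm ds, \tag{10}$$

$$\zeta(t):=\psi(t)+\int_t^\infty\psi(\theta)R(\theta,t)\,\mathrm d\theta, \tag{11}$$

$$\xi(t,a):=\int_a^\omega\big((p+\zeta H)X\big)(t-a+s,s)\,\mathrm ds\;X^{-1}(t,a). \tag{12}$$

In (12), $\zeta$ is regarded as a function on $D$ that does not depend on age.

**Lemma 1.** *Assume (A1)–(A3).*

*(i) For every source, the integral in (11) converges absolutely, $(\xi,\zeta)\in\mathcal A(D)\times L_\infty^{\rm loc}(0,\infty)$, and*

$$-\mathcal D\xi=\xi F+\zeta H+p,\qquad \xi(t,\omega)=0, \tag{13}$$

$$\zeta(t)=\xi(t,0)\Phi(t)+\int_0^\omega q(t,a)\,\mathrm da. \tag{14}$$

*(ii) If a sequence of sources converges locally uniformly to a source, then the adjoint pairs converge locally uniformly to its adjoint pair.*

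The proof is in the Appendix. By (A1) and (A2), $(g_y(t,a),g_z(t,a))$ is a source. Let $(\hat\xi,\hat\zeta)$ be its adjoint pair. This is the pair defined in [13, (26)–(28)], as one sees by substituting $\theta=t-a+s$ in the second term of (12). Finally, put

$$\mathcal H(t,a,y,z,u,v,\xi,\zeta):=g+\xi F^\sharp+\zeta H^\sharp .$$

**Theorem 1** (Skritek and Veliov [13]). *Let $(\hat u,\hat v,\hat y,\hat z)$ be a WOO solution of (1)–(5) for which (A1)–(A3) hold. Then $(\hat\xi,\hat\zeta)$ solves the adjoint system (13), (14) with $(p,q)=(g_y,g_z)$. Moreover, for almost every $(t,a)\in D$,*

$$\mathcal H(t,a,\hat u(t,a))=\sup_{u\in U}\mathcal H(t,a,u), \tag{15}$$

*and, for almost every $t\ge0$,*

$$\Big[\int_0^\omega\mathcal H_v(t,a)\,\mathrm da+\hat\xi(t,0)\big(\Phi_v(t)\hat z(t)+\varphi_v(t)\big)\Big](v-\hat v(t))\le0\qquad\forall\,v\in V. \tag{16}$$

The principle is in normal form. The set $U$ is arbitrary, and the integral in (1) need not converge.

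## 5 Proof of the maximum principle

The claim about the adjoint system is a case of Lemma 1(i). For the remaining claims, Part 1 attaches to each control pair and each horizon a source whose adjoint pair represents the increment of $J_T$ exactly. Part 2 shows that these adjoint pairs approach $(\hat\xi,\hat\zeta)$ as the variation shrinks and the horizon grows. Part 3 chooses the variations.

**Part 1.** Take $T>0$ and an admissible pair $(u,v)$ with states $(y,z)$. Put $\Delta y=y-\hat y$ and $\Delta z=z-\hat z$, and define

$$(p,q)(t,a):=\mathbf 1_{[0,T]}(t)\int_0^1(g_y,g_z)(t,a,\hat y+s\Delta y,\hat z+s\Delta z)\,\mathrm ds. \tag{17}$$

The controls in (17) are $(\hat u,\hat v)$, so $(p,q)$ is a source by (A1) and (A2). Let $(\xi,\zeta)$ be its adjoint pair. Formulas (10)–(12) at time $t$ involve the source only at later times. Hence $\xi(t,\cdot)=0$ for $t\ge T$.

For a function depending on the controls, let $\delta$ denote its value at $(u,v)$ minus its value at $(\hat u,\hat v)$. In both terms the other arguments are the functions $y,z,\xi,\zeta$ just introduced. We claim that

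$$J_T(u,v)-J_T(\hat u,\hat v)=\iint_{D_T}\delta\mathcal H\,\mathrm da\,\mathrm dt+\int_0^T\xi(t,0)\,\delta\Phi^\sharp\,\mathrm dt. \tag{18}$$

Indeed, (17) gives

$$J_T(u,v)-J_T(\hat u,\hat v)=\iint_{D_T}(\delta g+p\,\Delta y+q\,\Delta z)\,\mathrm da\,\mathrm dt. \tag{19}$$

Since the system is affine,

$$\mathcal D\Delta y=F\Delta y+\delta F^\sharp,\qquad \Delta y(t,0)=\Phi\,\Delta z+\delta\Phi^\sharp,\qquad \Delta z=\int_0^\omega(H\Delta y+\delta H^\sharp)\,\mathrm da. \tag{20}$$

The first of these equations and (13) yield

$$\mathcal D(\xi\,\Delta y)=\xi\,\delta F^\sharp-\zeta H\Delta y-p\,\Delta y .$$

We integrate this over $D_T$ along the characteristics. The product $\xi\,\Delta y$ vanishes at $t=0$, at $t=T$ and at $a=\omega$, so the left side gives $-\int_0^T\xi(t,0)\Delta y(t,0)\,\mathrm dt$. Using the other two equations in (20), we get

$$\iint_{D_T}p\,\Delta y\,\mathrm da\,\mathrm dt+\int_0^T\big(\zeta-\xi(t,0)\Phi\big)\Delta z\,\mathrm dt=\iint_{D_T}(\xi\,\delta F^\sharp+\zeta\,\delta H^\sharp)\,\mathrm da\,\mathrm dt+\int_0^T\xi(t,0)\,\delta\Phi^\sharp\,\mathrm dt .$$

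By (14), the left side equals $\iint_{D_T}(p\,\Delta y+q\,\Delta z)\,\mathrm da\,\mathrm dt$. Substitution in (19) proves (18).

**Part 2.** Let $(u_k,v_k)$ be admissible pairs that satisfy (9) and coincide with $(\hat u,\hat v)$ for $t>\tau$, where $\tau$ is fixed. Let $\varepsilon_k>0$ be arbitrary. Definition 1 provides $T_k\ge\max\{k,\tau\}$ with

$$J_{T_k}(u_k,v_k)-J_{T_k}(\hat u,\hat v)\le\varepsilon_k .$$

Apply Part 1 to $(u_k,v_k)$ and $T_k$, and mark the resulting objects with the index $k$. The integrands in (18) vanish for $t>\tau$, so

$$\iint_{D_\tau}\delta_k\mathcal H\,\mathrm da\,\mathrm dt+\int_0^\tau\xi_k(t,0)\,\delta_k\Phi^\sharp\,\mathrm dt\le\varepsilon_k. \tag{21}$$

By Proposition 1, $(y_k,z_k)\to(\hat y,\hat z)$ locally uniformly. Since $T_k\to\infty$, (17) and (A1) show that $(p_k,q_k)\to(g_y,g_z)$ locally uniformly. Lemma 1(ii) now gives

$$(y_k,z_k,\xi_k,\zeta_k)\to(\hat y,\hat z,\hat\xi,\hat\zeta)\quad\text{locally uniformly.} \tag{22}$$

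**Part 3 for $u$.** The set $U$ has a countable dense subset and $\mathcal H$ is continuous in $u$. It therefore suffices to fix $u\in U$ and prove that $\mathcal H(t,a,u)\le\mathcal H(t,a)$ almost everywhere.

If this fails, there are $\eta>0$, $\tau>0$ and a set $E\subset D_\tau$ of positive measure on which $\mathcal H(t,a,u)-\mathcal H(t,a)\ge2\eta$. Choose $E_k\subset E$ of measure $|E_k|>0$ and diameter at most $1/k$. Apply Part 2 with

$$u_k=u\text{ on }E_k,\qquad u_k=\hat u\text{ elsewhere},\qquad v_k=\hat v,\qquad\varepsilon_k=|E_k|/k .$$

Then $\delta_k\Phi^\sharp=0$, and $\delta_k\mathcal H=0$ outside $E_k$. By (22) and (A1), $\delta_k\mathcal H\ge\eta$ almost everywhere on $E_k$ for all large $k$. So (21) gives $\eta|E_k|\le|E_k|/k$, which is false for large $k$. This proves (15).

**Part 3 for $v$.** Let $G(t)$ be the bracket in (16). Fix $v\in V$, $\tau>0$ and a measurable set $E\subset[0,\tau]$, and put $w(t):=\mathbf 1_E(t)(v-\hat v(t))$. As $V$ is convex, we may apply Part 2 with

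$$u_k=\hat u,\qquad v_k=\hat v+w/k,\qquad\varepsilon_k=1/k^2 .$$

By (22) and (A1),

$$k\,\delta_k\mathcal H=\int_0^1\mathcal H_v(t,a,y_k,z_k,\hat u,\hat v+sw/k,\xi_k,\zeta_k)\,w\,\mathrm ds\;\longrightarrow\;\mathcal H_v(t,a)\,w$$

in $L_\infty(D_\tau)$. In the same way, $k\,\xi_k(t,0)\,\delta_k\Phi^\sharp\to\hat\xi(t,0)\,\Phi^\sharp_v(t)\,w$ in $L_\infty(0,\tau)$. Multiplying (21) by $k$ and passing to the limit, we obtain

$$\int_EG(t)(v-\hat v(t))\,\mathrm dt\le0 .$$

Since $\tau$ and $E$ are arbitrary, the integrand is nonpositive almost everywhere. Letting $v$ run through a countable dense subset of $V$ proves (16). ∎

## 6 An example concerning the boundary control

Skritek and Veliov ask whether (16) can be strengthened to a global condition. The natural candidate is that $\hat v(t)$ maximizes

$$v\mapsto\int_0^\omega\mathcal H(t,a,v)\,\mathrm da+\hat\xi(t,0)\,\Phi^\sharp(t,v) \tag{23}$$

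over $V$. Pointwise maximum principles are known to fail for boundary controls of hyperbolic systems [1]. The following example shows that this also happens under (A1)–(A3).

Let $n=m=\omega=1$, let $U$ be a single point, and let $V=[-1,1]$. Let $F,f,H,h,\Phi,y_0$ vanish, and put

$$\varphi(t,v)=v,\qquad g=e^{-t}\Big(\frac{v^2}{4}-\frac{y^2}{1+y^2}\Big).$$

Assumptions (A1)–(A3) hold with $\rho(t)=e^{-t}$ and $R=0$. The state is $y(t,a)=v(t-a)$ for $t>a$, and zero for $t<a$. Since $(1-e^{-1})/2>1/4$,

$$\lim_{T\to\infty}J_T=\int_0^\infty e^{-t}\,v(t)^2\Big(\frac14-\frac{1-e^{-1}}{1+v(t)^2}\Big)\mathrm dt\le0 .$$

Thus $\hat v=0$, for which $J_T=0$, is WOO. Along this solution $g_y=g_z=0$, so $\hat\xi=0$ and $\hat\zeta=0$. The function (23) equals $e^{-t}v^2/4$, and $\hat v(t)$ is its strict *minimizer*.

Identity (18) remains valid for a needle variation of $v$. However, such a variation changes $y$ by a fixed amount on a thin strip of characteristics, so (22) fails.

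## Appendix

**Proof of Proposition 1.** Fix $T$. Below, $c$ denotes constants independent of $k$. Let $F_k,f_k,\dots$ be the coefficients evaluated at $(u_k,v_k)$; they are bounded on $D_T$ uniformly in $k$. The differences $\Delta y=y_k-\hat y$ and $\Delta z=z_k-\hat z$ satisfy $\Delta y(0,\cdot)=0$ and

$$\mathcal D\Delta y=F_k\Delta y+r_1,\qquad\Delta y(t,0)=\Phi_k\Delta z+r_2,\qquad\Delta z=\int_0^\omega(H_k\Delta y+r_3)\,\mathrm da,$$

where

$$r_1=(F_k-F)\hat y+f_k-f,\qquad r_2=(\Phi_k-\Phi)\hat z+\varphi_k-\varphi,\qquad r_3=(H_k-H)\hat y+h_k-h .$$

By (9) and (A1), $|r_2|\le c/k$ and $|r_1|+|r_3|\le c\,(1/k+\mathbf 1_{E_k})$ for $t\le T$. Every line meets $E_k$ in a set of length at most $1/k$. Hence the integrals of $|r_1|$ along characteristics, and of $|r_3|$ over age, are at most $c/k$.

Set $\Delta z=0$ for negative times. Gronwall's inequality along characteristics gives

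$$|\Delta y(t,a)|\le c\,\big(|\Delta z(t-a)|+1/k\big).$$

Consequently,

$$|\Delta z(t)|\le c\int_0^t|\Delta z(s)|\,\mathrm ds+c/k .$$

A second use of Gronwall's inequality yields $|\Delta z|\le c/k$ on $[0,T]$, and then $|\Delta y|\le c/k$ on $D_T$. ∎

**Proof of Lemma 1.** (i) This is the verification made in [13] for $(g_y,g_z)$, carried out for a general source. The function $\psi$ is locally bounded, and (A3) gives

$$|\psi(\theta)R(\theta,t)|\le\lambda(\theta,t). \tag{24}$$

So (11) converges absolutely, and $\zeta$ and $\xi$ are locally bounded. By (12), $\xi X$ is absolutely continuous along almost every characteristic, vanishes at $a=\omega$, and satisfies $\mathcal D(\xi X)=-(p+\zeta H)X$. Together with $\mathcal DX^{-1}=-X^{-1}F$, this gives $\xi\in\mathcal A(D)$ and (13).

Next, set $a=0$ in (12) and use (7), (10), (11) and (8):

$$\begin{aligned}
\xi(t,0)\Phi(t)+\int_0^\omega q(t,a)\,\mathrm da
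&=\psi(t)+\int_t^{\infty}\zeta(s)K(s,t)\,\mathrm ds\\
&=\psi(t)+\int_t^\infty\psi(\theta)\Big[K(\theta,t)+\int_t^\theta R(\theta,s)K(s,t)\,\mathrm ds\Big]\mathrm d\theta=\zeta(t).
\end{aligned}$$

Fubini's theorem applies by (24) and (A3), because $K(\cdot,t)$ is bounded and vanishes outside $[t,t+\omega]$. This proves (14).

(ii) Let $(p_k,q_k)\to(p,q)$ locally uniformly. By (10), $\psi_k\to\psi$ locally uniformly. By (24),

$$|(\psi_k-\psi)(\theta)R(\theta,t)|\le2\lambda(\theta,t),$$

and $\lambda$ is integrable over $\{0\le t\le T,\ \theta\ge t\}$ for every $T$. Dominated convergence in (11) gives $\zeta_k\to\zeta$ in $L_1(0,T)$ for every $T$. By (12),

$$\|\xi_k-\xi\|_{L_\infty(D_T)}\le c\,\big(\|p_k-p\|_{L_\infty(D_{T+\omega})}+\|\zeta_k-\zeta\|_{L_1(0,T+\omega)}\big)\to0,$$

where $c$ does not depend on $k$. Finally, (14) shows that $\zeta_k\to\zeta$ locally uniformly as well. ∎

## References

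[1] A. V. Arguchintsev and V. P. Poplevko. Variational optimality condition in the problem of control of initial boundary conditions for semilinear hyperbolic systems. *Avtomatika i Telemekhanika*, no. 4, 17–28, 2008.

[2] S. M. Aseev and A. V. Kryazhimskii. The Pontryagin maximum principle and transversality conditions for a class of optimal control problems with infinite time horizons. *SIAM J. Control Optim.*, 43:1094–1119, 2004.

[3] S. M. Aseev and V. M. Veliov. Needle variations in infinite-horizon optimal control. *Contemp. Math.*, 619:1–17, 2014.

[4] A. O. Belyakov. Necessary conditions for infinite horizon optimal control problems revisited. arXiv:1512.01206.

[5] J. F. Bonnans and E. Casas. Un principe de Pontryagine pour le contrôle des systèmes semilinéaires elliptiques. *J. Differential Equations*, 90:288–303, 1991.

[6] M. Brokate. Pontryagin's principle for control problems in age-dependent population dynamics. *J. Math. Biol.*, 23:75–101, 1985.

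[7] D. A. Carlson, A. B. Haurie, and A. Leizarowitz. *Infinite Horizon Optimal Control*. Springer, Berlin, 1991.

[8] G. Feichtinger, G. Tragler, and V. M. Veliov. Optimality conditions for age-structured control systems. *J. Math. Anal. Appl.*, 288:47–68, 2003.

[9] N. Pogodaev and M. Staritsyn. Super-duality and necessary optimality conditions of order "infinity" in optimal control theory. arXiv:2502.01274.

[10] J.-P. Raymond and H. Zidani. Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations. *Appl. Math. Optim.*, 39:143–177, 1999.

[11] L. I. Rozonoer. L. S. Pontryagin's maximum principle in the theory of optimum systems, I. *Automation and Remote Control*, 20, 1959.

[12] B. Skritek. *On the Optimal Control of Heterogeneous Systems*. Dissertation, TU Wien, 2015.

[13] B. Skritek and V. M. Veliov. On the infinite-horizon optimal control of age-structured systems. Research Report 2014-03, ORCOS, Vienna University of Technology, 2014. Journal version: *J. Optim. Theory Appl.*, doi:10.1007/s10957-014-0680-x. Our citations refer to the report.

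[14] J. Yu, L. S. Wang, and Y. Liang. Age-structured harvesting models: a structural comparison of rate-control and effort-control optimality systems. arXiv:2603.09767.
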